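\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bE}{\boldsymbol E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Causal discovery in a smooth planar continuum of hidden nodes via extremes at five stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

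\begin{document}
\maketitle

\begin{abstract}
Methods of causal discovery for extremes order the variables that are observed, although most of a physical system is never gauged. We ask what the extremes at a few stations reveal about the rest. We study the continuum version of the heavy-tailed linear structural equation model with non-negative weights. The hidden nodes fill a simply connected planar region, their mechanism is smooth but otherwise unknown, and the stations occupy disjoint arcs of the boundary. We prove that the angular measure of five stations determines the entire mechanism, feedback included, up to relabelling and rescaling of the hidden nodes. Among acyclic models, four stations on the outflow section determine the mechanism and the causal order. Both results hold for every such model and every placement of the stations, and with one station fewer no model of the respective class is identified. For finite networks with short edges, whose atoms lie near a smooth non-degenerate surface, we bound the error in the recovered causal effects independently of the number of nodes. For a known tail index $\alpha\ge1$ and known smoothness, we estimate the mechanism on interior windows at a polynomial rate that is minimax up to a logarithmic factor, in the presence of dependent noise with a known lighter tail. In a region of dimension $m\ge3$, with generic smooth station weights, the required number of stations is $m(m+3)/2$.

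\medskip\noindent
{\em AMS 2020 Subject Classifications:} 60G70; 62D20; 62G32; 62H22; 35R30

\noindent
\textbf{Keywords:} angular measure; causal discovery; heavy tails; hidden nodes; linear structural equation model; maximum principle; total positivity
\end{abstract}

\section{Introduction and motivation}

A storm over a flood plain or an aquifer is felt at a handful of gauges, after the water has passed through a great many places where nothing is measured. Those places are where extremes originate and where one may wish to intervene. A causal analysis of extremes should therefore say something about the nodes that are not observed.

A standard model is the linear structural equation model with non-negative edge weights, or LSEM+,
\begin{equation}\label{lsem}
X_k=\sum_{j\in{\rm pa}(k)}c_{kj}X_j+Z_k,\qquad c_{kj}\ge0,\quad k\in V,
\end{equation}
with independent regularly varying innovations $Z_k$. When the graph is acyclic and all nodes are observed, \citet{krali} recovers a causal order from scalings of the angular measure, refining a method of \citet{KK}. The dimension of the angular measures involved grows to $|V|$, and he closes by asking whether it can be reduced. He also motivates the model by the fact that its discrete type of angular measure can approximate any other \citep{foug}. Taken together, these two points raise a question. Suppose that the nodes become so numerous that the angular measure is continuous, while its dimension $d$, the number of stations, stays fixed. Does any causal information survive?

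We show that in the plane all of it does. We let the hidden nodes fill a simply connected region, with an unknown smooth mechanism, and place the stations on disjoint arcs of the boundary. Identification is understood up to relabelling and rescaling of the hidden nodes, which leave the angular measure unchanged.
\begin{itemize}
\item[-] Among acyclic models, \emph{four} stations identify the mechanism and the causal order of all hidden nodes (Theorem~\ref{thm:four}).
\item[-] If feedback is allowed, \emph{five} stations identify the mechanism, and they decide whether feedback is present (Theorem~\ref{thm:five}).
\item[-] With three and four stations respectively, no model in these classes is identified, even from the full distribution of the observations (Theorem~\ref{thm:sharp}).
\end{itemize}
No faithfulness or genericity assumption is made, and the stations may be arbitrarily small and close together. The reconstruction is explicit: the angular measure lives on a surface, each point of the surface is one hidden node, and the curvature at that point gives the structural equation of the node. If the region and the arcs are known, dispersion is isotropic and shocks fall with known intensity, then five stations determine the drift and the loss rate at every physical location (Corollary~\ref{cor:phys}).

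Three further results show how far this extends. In a region of dimension $m\ge3$ the required number of stations is $m(m+3)/2$, now for generic station weights only (Theorem~\ref{thm:higher}). For a finite LSEM+ with short edges, whose atoms lie near a smooth non-degenerate surface, the same curvature formula recovers aggregated causal effects with an error that does not depend on $|V|$ (Theorem~\ref{thm:finite}). Finally, for known tail indices and smoothness, with $\alpha\ge1$, we find the minimax rate for estimating the mechanism on an interior window, up to a logarithmic factor (Theorem~\ref{thm:rate}).

Work on causality for extremes has so far concerned relations among the observed variables \citep{gnecco,EGR,RB,BK}, with hidden nodes entering as confounders \citep{gnecco,KDK}. Outside extreme value theory, linear non-Gaussian models with finitely many latent variables are treated by overcomplete independent component analysis \citep{hoyer}. \citet{adams} give graphical conditions for identifying the latent structure under a faithfulness assumption, and \citet{dai} characterise distributional equivalence. These approaches work with the individual columns of a finite mixing matrix, which a continuum does not provide.

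The closest mathematical result is that of \citet{BU}, who recover an elliptic operator in dimension $m$ from $m(m+3)/2$ of its solutions. This count, the passage to ratios of solutions and the orthogonality relation \eqref{orth} are theirs. Their solutions are observed as functions of position throughout the region, and their global result with the minimal number of solutions holds near drift-free operators, for boundary conditions adapted to the operator. Here neither the position nor the size of a shock is observed. Our main step is to show that, in the plane, positivity supplies both the missing positions and the required non-degeneracy, for every operator and every placement of the stations. For this we use nodal-domain arguments in the tradition of \citet{cheng} and \citet{AN}, and the total positivity of \citet{KM}. To our knowledge the acyclic result has no counterpart in that literature. Related ideas are the representation of a point by its Poisson kernel \citep{LLS} and the recovery of a geometry from sources at unknown locations \citep{dHILS}, both with continuously many sensors.

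Section~\ref{sec:model} defines the models and Section~\ref{sec:rv} computes their angular measures. Section~\ref{sec:learn} contains the identification results, and Section~\ref{sec:stat} treats finite networks and estimation. Appendix~\ref{app:tools} lists the classical results that we use, and Appendices~\ref{app:id} and~\ref{app:stat} contain the proofs.

\section{Graphs and linear structural equation models}\label{sec:model}

\subsection{Vocabulary and notation}

Norms are Euclidean, smooth means $C^\infty$, and $A:B=\tr(AB)$ for symmetric matrices. We write $\nabla^2$ for the Hessian and $\psi_*\rho$ for the image of a measure $\rho$ under a map $\psi$.

In \eqref{lsem} we allow cycles, provided that $C=(c_{kj})$ has spectral radius below one. The nodes $1,\dots,d$ are observed and are called \emph{stations}, the others are \emph{hidden}, and $\bX=(X_1,\dots,X_d)$. The \emph{influence} $\bu(j)\in\R^d_+$ of node $j$ is the effect on the stations of a unit shock at $j$, so $u_i(j)=\{(I-C)^{-1}\}_{ij}$. Splitting each path at its first edge gives
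\begin{equation}\label{meanvalue}
\bX=\sum_{j\in V}\bu(j)Z_j,\qquad \bu(j)=\sum_{k\in V}c_{kj}\bu(k)\quad\text{for hidden }j.
\end{equation}

\subsection{A continuum of hidden nodes}

Suppose that the hidden nodes form a square lattice of mesh $\eps$, and that the edge from $y$ to its neighbour $y+\eps e$ has weight $1/4+\eps\, b(y)\cdot e/8+\eps^2b_0(y)/16$. The second relation in \eqref{meanvalue} is then the usual difference scheme for $\Delta\bu+b\cdot\nabla\bu+b_0\bu=0$, with drift $b$ and loss rate $-b_0$. If instead all edges lead from one row of the lattice to the next row downstream, the graph is acyclic and one obtains a scheme for a parabolic equation. This motivates the following definition.

\begin{definition}\label{def:model}
A \emph{planar model} consists of a region $\Omega$ of hidden nodes, an operator $L$ with coefficients smooth on $\overline\Omega$, called the \emph{mechanism}, a finite measure $\rho$ with a smooth positive density on $\Omega$, and $d\ge3$ stations. Station $i$ is a non-empty open arc $I_i\subset\partial\Omega$ with a bounded weight $f_i$, which is continuous and positive on $I_i$ and zero elsewhere. The arcs are disjoint. There are two types of model.
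\begin{enumerate}
\item[(i)] In an \emph{acyclic model}, $\Omega=(0,1)^2$. A node $y=(t,x)$ has upstream distance $t$ and lateral position $x$, and
\[
L=-\partial_t+a\,\partial_x^2+b\,\partial_x+b_0,\qquad a>0\text{ on }\overline\Omega .
\]
The arcs lie on the section $t=0$ and are numbered from left to right. The influence $u_i$ is the bounded solution of $Lu_i=0$ with $u_i=f_i$ at $t=0$ and $\partial_xu_i=0$ on the banks $x\in\{0,1\}$. The ancestors of $(t,x)$ are the nodes $(t',x')$ with $t'>t$.
\item[(ii)] In a \emph{feedback model}, $\Omega\subset\R^2$ is a bounded simply connected domain with smooth boundary, and
\[
L=a:\nabla^2+b\cdot\nabla+b_0,\qquad a\text{ positive definite on }\overline\Omega .
\]
The mechanism is \emph{stable}: some smooth $\varphi_0$ satisfies $\varphi_0>0$ and $L\varphi_0<0$ on $\overline\Omega$. The influence $u_i$ is the bounded solution of $Lu_i=0$ with $u_i=f_i$ on $\partial\Omega$.
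\end{enumerate}
\end{definition}

The values $f_i$ are attained except possibly at the endpoints of $I_i$, and $\bu=(u_1,\dots,u_d)$ is smooth and positive on $\Omega$. Stability corresponds to the condition on the spectral radius, and it holds whenever $b_0\le0$. None of $\Omega$, $L$, $\rho$, $I_i$ and $f_i$ is assumed to be known.

\section{Multivariate regular variation}\label{sec:rv}

Fix $\alpha>0$ and a measure $\nu$ on $(0,\infty)$ with $\int\min(\xi,1)\,\nu({\rm d}\xi)<\infty$ and $r^\alpha\nu(r,\infty)\to1$ as $r\to\infty$. Shocks of sizes $\xi_l$ fall at nodes $y_l$, where $\{(y_l,\xi_l)\}$ is a Poisson process with intensity $\rho\otimes\nu$. The stations record only the totals
\begin{equation}\label{obs}
\bX=\sum_l\xi_l\,\bu(y_l).
\end{equation}
If $\rho$ is instead a measure on a finite set $V$, then \eqref{obs} is the LSEM+ \eqref{meanvalue} with independent infinitely divisible innovations, and $r^\alpha\PP(Z_j>r)\to\rho(\{j\})$.

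The angular measure $H_{\bX}$ is the weak limit of $r^\alpha\PP(\|\bX\|>r,\ \bX/\|\bX\|\in\cdot\,)$ as $r\to\infty$; see \citet{resnick}.

\begin{proposition}\label{prop:rv}
If $\rho$ is finite and $\bu$ is bounded, then the vector \eqref{obs} has angular measure
\[
H_{\bX}=(\bu/\|\bu\|)_*\big(\|\bu\|^\alpha\rho\big).
\]
\end{proposition}

Knowing $H_{\bX}$ is the same as knowing the scalings $\{\int\max_i(x_iu_i)^\alpha{\rm d}\rho\}^{1/\alpha}$ of all rescaled maxima $\max_ix_iX_i$, $x\in\R^d_+$. It cannot reveal the names of the hidden nodes or the units in which they are measured, so we aim for identification in the following sense. Models that we compare always have the same $\alpha$ and $d$.

\begin{definition}\label{def:equiv}
Two models are \emph{equivalent} if there are a diffeomorphism $\psi:\Omega\to\Omega'$ and smooth positive functions $g,h$ on $\Omega$ such that
\[
\bu'\circ\psi=h\bu,\qquad \rho'=\psi_*(h^{-\alpha}\rho),\qquad (L'\varphi)\circ\psi=g\,L\{(\varphi\circ\psi)/h\}\quad\text{for all smooth }\varphi .
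\]
\end{definition}

Here $\psi$ relabels the hidden nodes, $h$ changes their units, and $g$ multiplies both sides of an equation by the same factor. Equivalent models have the same angular measure.

\section{Structure learning}\label{sec:learn}

\subsection{Standardisation of the hidden nodes}

Causal discovery usually has to assume that effects do not cancel. The next lemma shows that planarity and positivity exclude the cancellations that matter here.

\begin{lemma}\label{lem:nocancel}
In a planar model, let $v=\sum_i\lambda_iu_i$ have exactly $k\ge1$ non-zero coefficients.
\begin{enumerate}
\item[(i)] If $k\le3$, then $v$ and $\nabla v$ have no common zero in $\Omega$.
\item[(ii)] If $k\le5$, then $v$, $\nabla v$ and $\nabla^2v$ have no common zero in $\Omega$.
\item[(iii)] If $k=2$, then the zero set of $v$ in $\Omega$ is empty or connected.
\end{enumerate}
\end{lemma}

We name each hidden node by the ratios that a shock there produces at the first three stations, and we measure it in units of its effect on the first station. Put
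\begin{equation}\label{ratios}
\zeta=(u_2,u_3)/u_1,\qquad w=(u_4,\dots,u_d)/u_1 .
\end{equation}

\begin{proposition}\label{prop:std}
In a planar model, $\zeta$ is a diffeomorphism from $\Omega$ onto an open set $U\subset(0,\infty)^2$. Let $F=w\circ\zeta^{-1}$ and $\mu=\zeta_*(u_1^\alpha\rho)$.
\begin{enumerate}
\item[(i)] There are a unique smooth $g>0$ and a unique smooth field $Q$ of positive semi-definite $2\times2$ matrices with trace one such that
\begin{equation}\label{std}
L\{u_1\,(\varphi\circ\zeta)\}=g\,(Q:\nabla^2\varphi)\circ\zeta\quad\text{for all smooth }\varphi\text{ on }U.
\end{equation}
The rank of $Q$ is one in an acyclic model and two in a feedback model, and
\begin{equation}\label{orth}
\tr Q=1,\qquad Q:\nabla^2F_l=0,\quad l=1,\dots,d-3 .
\end{equation}
\item[(ii)] Two planar models are equivalent if and only if they have the same $(U,Q,F,\mu)$.
\item[(iii)] The angular measure $H_{\bX}$ determines $U$, $F$ and $\mu$.
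\end{enumerate}
\end{proposition}

We call $(U,Q,F,\mu)$ the \emph{standardisation} of the model. In ratio coordinates the angular measure lives on the graph of $F$. It remains to read the mechanism $Q$ from this surface.

\subsection{Identification of the causal order}

Let $J(z_1,z_2)=(-z_2,z_1)$. The matrix $J^{-1}\nabla^2F_1$ has trace zero, so it has at most one positive eigenvalue.

\begin{theorem}\label{thm:four}
In every acyclic model with $d\ge4$, the matrix $J^{-1}\nabla^2F_1(z)$ has a positive eigenvalue at each $z\in U$, and $Q(z)=ee^\top$ for a corresponding unit eigenvector $e$. Two acyclic models with $d\ge4$ have the same angular measure if and only if they are equivalent, and the relabelling $\psi$ then preserves the ancestral relation.
\end{theorem}

The surface is thus a saddle, with two directions of zero normal curvature at each point. The sections $t={\rm const}$ follow one of them, and positivity decides which.

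\begin{example}
The formula is easy to check in the limiting case with no banks, $L=-\partial_t+\partial_x^2$, and point stations at $x=0,1,2,3$. Here $u_{1+k}/u_1=\exp\{(2kx-k^2)/(4t)\}$, so $F_1(z)=(z_2/z_1)^3$. The eigenvectors of $J^{-1}\nabla^2F_1$ are $(z_1,2z_2)$ and $(z_1,z_2)$, with eigenvalues $3F_1/(z_1z_2)$ and $-3F_1/(z_1z_2)$. The first field is tangent to the parabolas on which $z_2/z_1^2$ is constant, and indeed $z_2/z_1^2=\exp\{-1/(2t)\}$.
\end{example}

\subsection{Identification under feedback}

\begin{theorem}\label{thm:five}
In every planar model with $d\ge5$, the matrices $\nabla^2F_1(z)$ and $\nabla^2F_2(z)$ are linearly independent at each $z\in U$, and $Q(z)$ is the only symmetric solution of \eqref{orth}. Two planar models with $d\ge5$, of either type, have the same angular measure if and only if they are equivalent. In particular, the angular measure determines the type.
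\end{theorem}

With some physical knowledge, the relabelling and rescaling can be removed as well.

\begin{corollary}\label{cor:phys}
Consider two feedback models with the same region, the same $d\ge5$ arcs, $a=a'=I$, and the same angular measure. Then $b-b'$ is a gradient. Moreover $(b,b_0,\rho)=(b',b_0',\rho')$ throughout $\Omega$ in each of the following cases:
\begin{enumerate}
\item[(i)] the shock intensity is known, that is, $\rho=\rho'$;
\item[(ii)] mass is conserved and all outflow is gauged, that is, $b_0=b_0'=0$, the closed arcs cover $\partial\Omega$, and $f_i=f_i'=1$ on $I_i$.
\end{enumerate}
\end{corollary}

With Gaussian innovations, five stations would provide a mean and a covariance matrix, twenty numbers in all. An extreme observation, by contrast, is dominated by one shock, and so acts as an experiment at a single unknown node.

\subsection{Fewer stations}

\begin{theorem}\label{thm:sharp}
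\begin{enumerate}
\item[(i)] For every acyclic model with $d=3$ there is an acyclic model, not equivalent to it, in which $\bX$ has the same distribution and the nodes of $U$ have a different causal order.
\item[(ii)] For every feedback model with $d\in\{3,4\}$ there is a feedback model, not equivalent to it, in which $\bX$ has the same distribution.
\end{enumerate}
\end{theorem}

\begin{remark}
With three stations the failure can be complete. Take any feedback mechanism with $b_0=0$, and three stations with unit weights whose closed arcs cover $\partial\Omega$. Then $u_1+u_2+u_3=1$, and some $u_i$ tends to zero at each boundary point. Hence $U$ is closed as well as open in $(0,\infty)^2$, and so equals it. By varying $\rho$ alone we obtain every trivariate angular measure that has a smooth positive density in the interior and no mass on the faces. In dimension three the model can therefore fit any such dependence, whatever the mechanism, while in dimension five the fit determines the mechanism.
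\end{remark}

\subsection{Regions of higher dimension}

Let $\Omega\subset\R^m$, $m\ge3$, be a bounded domain with smooth boundary, and let $L$, $\rho$ and $\bu$ be as in a feedback model. The weights $f_i$ are now smooth and positive on all of $\partial\Omega$. Put $d_m=m(m+3)/2$. The \emph{$k$-jet} of a function at a point is the list of its derivatives of orders $0,\dots,k$. We call the model \emph{regular} if $\bu/\|\bu\|$ is an embedding of $\overline\Omega$ and the $2$-jets of the $u_i$ span a space of dimension $d_m$ at a dense set of points.

\begin{theorem}\label{thm:higher}
Let $m\ge3$.
\begin{enumerate}
\item[(i)] If $d\ge d_m$, then for every $\Omega$ and $L$ the weights that give a regular model contain a dense $G_\delta$ subset of the positive elements of $C^\infty(\partial\Omega)^d$. Two regular models with the same angular measure are equivalent.
\item[(ii)] If $d<d_m$, then every model shares $\Omega$, $\rho$ and $\bu$, and hence the distribution of $\bX$, with a model whose mechanism is not of the form $gL$.
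\end{enumerate}
\end{theorem}

The proof combines the count of \citet{BU} with Runge approximation and a Whitney-type argument, as in \citet{GW} and \citet{AC}.

\section{Finite networks and estimation}\label{sec:stat}

In this section $d=5$, and the nodes form either a planar model or a finite LSEM+, which need not be planar. The ratios \eqref{ratios} are defined at nodes with $u_1>0$. Fix a closed square $W\subset(0,\infty)^2$, an integer $s\ge3$ and $K\ge1$, and let $\eps,\eta\in[0,1]$. All squares have sides parallel to the axes.

\medskip\noindent\textbf{Assumptions A:}
\begin{enumerate}
\item[(A1)] The function $F:W\to\R^2$ satisfies $\|F\|_{C^s}\le K$. For each $z\in W$, the linear map $R\mapsto(\tr R,\ R:\nabla^2F_1(z),\ R:\nabla^2F_2(z))$ on symmetric matrices has an inverse of norm at most $K$.
\item[(A2)] Every node with $\zeta(y)\in W$ satisfies $\|w(y)-F(\zeta(y))\|\le\eta$.
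\item[(A3)] We have $\|\bu\|\le K$ everywhere and $u_1\ge1/K$ on $\zeta^{-1}(W)$. The total mass of $\rho$ is at most $K$, and $r^2/K\le\rho(\zeta^{-1}(B))\le Kr^2$ for each square $B\subset W$ of side $r\ge\eps$.
\end{enumerate}
Under (A1), the equations \eqref{orth} define $Q$ on $W$. By Theorem~\ref{thm:five}, every planar model satisfies Assumptions A on every $W\subset U$, with $\eps=\eta=0$ and some $K$. For a finite network they are genuine assumptions. If all nodes receive shocks, however, (A1) and (A2) concern only the atoms of the angular measure.

\subsection{Causal effects in a finite network}

Let $D$ be a set of hidden nodes in a finite LSEM+, let $\partial D$ consist of their children outside $D$, and suppose that $u_1>0$ on $D\cup\partial D$. The standardised edge weights are $\bar c_{kj}=c_{kj}u_1(k)/u_1(j)$. For $j\in D$ and $k\in\partial D$, let $\pi_D(j,k)$ be the sum, over all walks from $j$ to $k$ that stay in $D$ until their last step, of the products of these weights. This is the standardised effect on $k$ of a shock at $j$ when the other nodes outside $D$ are held fixed.

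\begin{theorem}\label{thm:finite}
Suppose that (A1) and (A2) hold, that $\zeta(D\cup\partial D)\subset W$, and that $\|\zeta(k)-\zeta(j)\|\le\eps$ for every edge $j\to k$ with $j\in D$. Then for all $\varphi\in C^3(W)$ and $j\in D$,
\[
\Big|\sum_{k\in\partial D}\pi_D(j,k)\,\varphi(\zeta(k))-\varphi(\zeta(j))\Big|
\le C\Big\{\sup_W|Q:\nabla^2\varphi|+\|\varphi\|_{C^3}\big(\eps+\eta^{1/3}\big)\Big\},
\]
where $C$ depends only on $K$ and $W$.
\end{theorem}

To find the effect of $j$ on a weighted aggregate of the nodes in $\partial D$, one thus extends the weights to a solution of $Q:\nabla^2\varphi=0$ and evaluates it at $\zeta(j)$. When $Q$ is positive definite, this is a Dirichlet problem. The number of nodes, their degrees and the individual edge weights do not enter the bound, and neighbouring weights need not be close to each other.

\subsection{An algorithm to estimate the mechanism}

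Following a suggestion of \citet{krali}, we let the model describe only the tail. We observe $n$ independent copies of
\begin{equation}\label{noise}
\bY=\bX+\bE,\qquad \PP(\|\bE\|>r)\le Kr^{-\gamma}\quad(r>0),
\end{equation}
where $\alpha<\gamma<\infty$, $\bX$ is given by \eqref{obs}, and $\bE$ may depend on the shocks in any way. Let $W_0$ be a closed square in the interior of $W$, and put
\begin{equation}\label{tuning}
p=\frac{(\log n)^2}{n},\qquad \delta=p^{(1-\alpha/\gamma)/(2+s\alpha)},\qquad \tau=\delta^{-s}p^{-1/\gamma},\qquad
\kappa=\frac{(s-2)(1-\alpha/\gamma)}{2+s\alpha}.
\end{equation}

\begin{algo}[Estimation of $Q(z)$ for $z\in W_0$]\label{alg}\leavevmode
\begin{enumerate}
\item Keep the observations with $Y_1>\tau$, and compute $\hat z=(Y_2,Y_3)/Y_1$ and $\hat w=(Y_4,Y_5)/Y_1$ for each.
\item Divide the plane into square cells of side $\delta$, and take a block of $8s^2\times8s^2$ cells containing $z$.
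\item For an $\R^2$-valued polynomial $P$ of degree less than $s$, compute in each cell of the block the lower median of $\|\hat w-P(\hat z)\|$ over the observations with $\hat z$ in that cell. Let $\hat P$ minimise the largest of these medians, to within $\delta^s$.
\item Return the solution $\hat Q(z)$ of \eqref{orth} with $\nabla^2\hat P(z)$ in place of $\nabla^2F(z)$. If a cell is empty or the system is singular, return $I/2$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:rate}
Let $\alpha\ge1$, and fix $\nu$, $\gamma$, $s$, $K$, $W$ and $W_0$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that
\[
\PP\Big\{\sup_{z\in W_0}\|\hat Q(z)-Q(z)\|>C\,(\log n)^{2\kappa}n^{-\kappa}\Big\}\to0,\qquad n\to\infty,
\]
uniformly over planar models and finite networks that satisfy \eqref{noise} and Assumptions A with $\eps\le\delta/3$ and $\eta\le\delta^s$.
\item[(ii)] Suppose that $W\subset U$ for some feedback model, and let $z_0\in W_0$. If $K$ is large enough, there is $c>0$ with the following property. For all large $n$ and every estimator $\tilde Q$, some feedback model and noise satisfying \eqref{noise} and Assumptions A with $\eps=\eta=0$ have
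$\PP\{\|\tilde Q-Q(z_0)\|\ge c\,n^{-\kappa}\}\ge1/4$.
\end{enumerate}
\end{theorem}

The exponent $\kappa$ approaches $1/\alpha-1/\gamma$ as the smoothness grows. Part (i) allows far more hidden nodes than observations. It also shows that, on $W_0$ and with probability tending to one, $\hat Q$ may replace $Q$ in Theorem~\ref{thm:finite} at the cost of a term $C\|\varphi\|_{C^2}(\log n)^{2\kappa}n^{-\kappa}$.

\section{Conclusion}

For the models studied here, the dimension of the angular measure needed for causal discovery is set by the geometry of the system and not by the number of its nodes. For a smooth planar continuum it is exactly four without feedback and exactly five with it, and none of the nodes whose relations are recovered has to be observed.

The results need flow that spreads sideways. In a tree-shaped river network, \eqref{meanvalue} gives a hidden node the same atom as its only child, so the angular measure cannot separate them. We have also assumed smooth coefficients, a common tail index, and shocks that fall at single points. Our estimator uses the original scale of the data and known values of $\alpha$, $\gamma$ and $s$. Its constants depend on the placement of the stations through $K$, although identifiability does not, and we have not studied it numerically. Rough media, spatially extended shocks and the best placement of five stations remain open.

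\appendix
\section{Background results}\label{app:tools}

Besides Hopf's boundary lemma and elliptic regularity \citep{GT}, we use the following facts. In (T1) and (T2), $L$ is a stable elliptic mechanism.
\begin{enumerate}
\item[(T1)] \emph{Maximum principle.} Let $v$ be a bounded solution of $Lv=0$ in an open set $G\subset\Omega$. If $\limsup v\le0$ at every point of $\partial G$, apart from finitely many points of $\partial\Omega$, then $v\le0$ in $G$. Indeed, division by $\varphi_0$ makes the zero-order coefficient negative, and the claim follows by optional stopping, since the exit distribution from $\Omega$ of the associated diffusion has no atoms.
\item[(T2)] \emph{Unique continuation} \citep{aron}. A non-zero solution on a connected open set vanishes to a finite order $N$ at any given point $y$. Its lowest Taylor term is annihilated by $a(y):\nabla^2$. In the plane that term is therefore a multiple of $r^N\cos(N\theta-\theta_0)$ after a linear change of variables.
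\item[(T3)] \emph{Parabolic strong maximum principle} \citep{nir}. Let $v\ge0$ solve $v_t=av_{xx}+bv_x+b_0v$ on $(0,1)^2$, with coefficients smooth on the open square and $a>0$. If $v(t_0,x_0)=0$, then $v=0$ for $t\le t_0$.
\item[(T4)] \emph{Total positivity} \citep{KM}. In an acyclic model, $\det[u_{i_l}(t,x_j)]_{l,j\le k}\ge0$ whenever $i_1<\dots<i_k$ and $x_1<\dots<x_k$. Their argument applies to time-dependent coefficients as follows. By the Feynman--Kac formula, the determinant is an expectation over $k$ independent weighted reflecting diffusions started at the $x_j$. Exchanging two paths after their first meeting keeps the product of the weights and reverses the sign, so paths that meet contribute zero. The others have ordered endpoints $x_j'$, and then $\det[f_{i_l}(x_j')]\ge0$.
\item[(T5)] \emph{Mecke's formula} \citep[Theorem 4.1]{LP}. For a Poisson process $\Pi$ with intensity $\Lambda$ and measurable $G\ge0$, we have $\E\sum_{x\in\Pi}G(x,\Pi-\delta_x)=\int\E\, G(x,\Pi)\,\Lambda({\rm d}x)$.
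\item[(T6)] An infinitely divisible vector whose L\'evy measure is regularly varying is itself regularly varying, with the same normalisation and limit \citep{HL}.
\end{enumerate}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rv}}]
The L\'evy measure of $\bX$ is the image of $\rho\otimes\nu$ under $(y,\xi)\mapsto\xi\bu(y)$. It gives the set $\{\|x\|>r,\ x/\|x\|\in A\}$ the mass $\int\nu(r/\|\bu\|,\infty)\,\bs 1\{\bu/\|\bu\|\in A\}\,{\rm d}\rho$. Multiply by $r^\alpha$, and use dominated convergence and (T6).
\end{proof}

\section{Proofs for Section~\ref{sec:learn}}\label{app:id}

\subsection{Absence of cancellation}

Write $\mathcal W(v_1,\dots,v_k)=\det[\partial_x^{j-1}v_l]_{j,l\le k}$ for the Wronskian in $x$.

\begin{lemma}\label{lem:wronski}
In an acyclic model, $\mathcal W(u_{i_1},\dots,u_{i_k})>0$ on $\Omega$ whenever $i_1<\dots<i_k$.
\end{lemma}

\begin{proof}
Write $v_l=u_{i_l}$ and $\mathcal W_k=\mathcal W(v_1,\dots,v_k)$. Dividing the determinant in (T4) by $\prod_{i<j}(x_j-x_i)$ and letting the points merge gives $\mathcal W_k\ge0$. We prove strict positivity by induction on $k$, the case $k=1$ being clear.

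We use the transformation of Darboux and \citet{crum}. If $v$ and $q>0$ solve the same equation of the form in (T3), then $v/q$ solves such an equation without a zero-order term. Hence $(v/q)_x$ again solves an equation of that form, whose coefficients do not depend on $v$. Also
\[
\mathcal W(v_1,\dots,v_k)=v_1^k\,\mathcal W\{(v_2/v_1)_x,\dots,(v_k/v_1)_x\}.
\]
Iterating gives $\mathcal W_j=q_1^jq_2^{j-1}\cdots q_j$ for $j\le k$, where $q_1=v_1$, $q_2=(v_2/v_1)_x$, and so on. The induction hypothesis shows successively that $q_1,\dots,q_{k-1}$ are positive, so each step is legitimate. Thus $q_k$ is a non-negative solution of an equation as in (T3).

If $q_k(t_0,x_0)=0$, then $\mathcal W_k=0$ for $t\le t_0$. Since $\mathcal W_{k-1}>0$, the function $v_k(t,\cdot)$ is then a linear combination of $v_1(t,\cdot),\dots,v_{k-1}(t,\cdot)$ for each such $t$. But for $x_j\in I_{i_j}$ we have $\det[v_l(t,x_j)]\to\prod_jf_{i_j}(x_j)>0$ as $t\to0$, a contradiction.
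\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nocancel} for acyclic models}]
If $v=v_x=v_t=0$ at a point, then $Lv=0$ gives $v_{xx}=0$ there. If also $v_{tx}=v_{tt}=0$, then differentiating the equation gives $0=v_{tx}=av_{xxx}$, and then $0=v_{tt}=a^2v_{xxxx}$. By Lemma~\ref{lem:wronski}, the values $v,\partial_xv,\dots,\partial_x^{k-1}v$ cannot all vanish. This proves (i) and (ii).

Let $k=2$. By Lemma~\ref{lem:wronski} the ratio of the two influences has a non-zero $x$-derivative, so $v(t,\cdot)$ has at most one zero, and that zero is simple. If $v(t_0,\cdot)$ has no zero, it has one sign, and by the Feynman--Kac formula $v$ keeps this sign strictly for $t>t_0$. The values of $t$ at which there is a zero therefore form an interval. By the implicit function theorem, the zero set is the graph of a continuous function on it.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nocancel} for feedback models}]
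We first show that $\{v\ne0\}$ has at most $k$ components. Let $\lambda_i>0$. Each point of $I_i$ has a neighbourhood whose intersection with $\Omega$ is connected and contained in $\{v>0\}$. The component containing this intersection is locally constant along $I_i$, so it is one component $G_i$ for the whole arc. Let $G$ be any component of $\{v>0\}$. If $\partial G$ met no arc with $\lambda_i>0$, then (T1) would give $v\le0$ in $G$. Hence $G=G_i$ for some such $i$. The same argument applies to $-v$.

Now let $v$ vanish at $y$ to order $N\ge2$. Since $v\not\equiv0$, (T2) gives $2N$ short segments issuing from $y$ on which, apart from $y$, the function $v$ is alternately positive and negative. Suppose that two positive segments lie in the same component of $\{v>0\}$. Join them by a simple polygonal path in that component, and keep the part between its last visit to the first segment and its next visit to the second. This gives a Jordan curve in $\{v>0\}\cup\{y\}$ that near $y$ consists of the two segments. Its interior lies in $\Omega$, because $\Omega$ is simply connected, so $v\ge0$ there by (T1). But the interior contains, near $y$, one of the two sectors between the segments, and each of these contains the beginning of a negative segment. This is a contradiction. The same holds with the signs reversed, so the $2N$ segments lie in distinct components, and
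\[
2N\le k .
\]
Thus $N\ge2$ requires $k\ge4$, and $N\ge3$ requires $k\ge6$. This proves (i) and (ii).

For (iii) we may assume that the two coefficients have opposite signs. Then $\{v>0\}$ and $\{v<0\}$ are connected. By (i), the zero set is a smooth one-dimensional submanifold, closed in $\Omega$, and each zero lies in the closure of both sets. Let $\Gamma$ be a component of the zero set. The one-point compactification of $\Omega$ is a sphere, so by the Jordan curve theorem $\Gamma$ divides $\Omega$ into two open parts. Each of $\{v>0\}$ and $\{v<0\}$ lies in one part, and since their union is dense they lie in different parts. Every zero therefore belongs to $\Gamma$.
\end{proof}

\subsection{Identification}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:std}}]
If a non-trivial combination of $\nabla\zeta_1$ and $\nabla\zeta_2$ vanished at a point, then a non-trivial combination of $u_1,u_2,u_3$ would vanish there together with its gradient. By Lemma~\ref{lem:nocancel}(i), $\zeta$ is therefore a local diffeomorphism. By Lemma~\ref{lem:nocancel}(iii), each non-empty level set of $\zeta_1$ is a connected curve. The derivative of $\zeta_2$ along it never vanishes, so the curve is not closed and $\zeta_2$ is strictly monotone on it. Hence $\zeta$ is injective.

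(i) In the coordinates $z=\zeta(y)$, the left-hand side of \eqref{std} is a second-order operator in $\varphi$. It annihilates $1$, $z_1$ and $z_2$, so it has no terms of order zero or one. Its matrix is $u_1\,{\rm D}\zeta\,a\,{\rm D}\zeta^\top$ in a feedback model and $u_1a\,\zeta_x\zeta_x^\top$ in an acyclic model. We take $g$ to be its trace. Choosing $\varphi=F_l$ gives \eqref{orth}.

(ii) An equivalence satisfies $\zeta'\circ\psi=\zeta$ and $u_1'\circ\psi=hu_1$, and substitution shows that the standardisations agree. Conversely, if they agree, then $\psi=\zeta'^{-1}\circ\zeta$ and $h=(u_1'\circ\psi)/u_1$ define an equivalence, by \eqref{std}.

(iii) By Proposition~\ref{prop:rv}, the image of $\omega_1^\alpha H_{\bX}({\rm d}\omega)$ under $\omega\mapsto(\omega_2,\dots,\omega_d)/\omega_1$ is the image of $\mu$ under $z\mapsto(z,F(z))$. So $H_{\bX}$ determines $\mu$, its support $\overline U$, and $F$ up to a $\mu$-null set. Since $F$ is continuous and $\mu$ has a positive density on $U$, it remains to show that $U$ is the interior of $\overline U$.

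By Lemma~\ref{lem:nocancel}(iii), $U$ meets each horizontal or vertical line in an interval, possibly empty. If $z\notin U$, there are therefore a horizontal and a vertical closed half-line from $z$ that miss $U$. They divide the plane into two open sectors, and the connected set $U$ lies in one of them. Hence $z$ is not an interior point of $\overline U$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:four}}]
Fix $t$, and put $z(x)=\zeta(t,x)$ and $M=\nabla^2F_1(z(x))$. Dots denote derivatives in $x$. The matrix $Q$ is a positive multiple of $\dot z\dot z^\top$, so \eqref{orth} gives $\dot z^\top M\dot z=0$ for all $x$. Thus $M\dot z=\theta J\dot z$ for some $\theta=\theta(x)$. The function $\phi(x)=F_1(z(x))$ then satisfies
\[
\dot\phi=\nabla F_1\cdot\dot z,\qquad \ddot\phi=\nabla F_1\cdot\ddot z,\qquad
\dddot\phi=\nabla F_1\cdot\dddot z+\ddot z^\top M\dot z ,
\]
and $\ddot z^\top M\dot z=\theta\det(\dot z,\ddot z)$. Subtracting a combination of the second and third columns of the Wronskian from the fourth, we obtain
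\[
u_1^{-4}\,\mathcal W(u_1,u_2,u_3,u_4)=\mathcal W(1,z_1,z_2,\phi)=\theta\,\{\det(\dot z,\ddot z)\}^2 .
\]
Lemma~\ref{lem:wronski} gives $\theta>0$. So $\dot z$ is an eigenvector of $J^{-1}M$ for its unique positive eigenvalue, which is simple. This proves the formula for $Q$. By Proposition~\ref{prop:std}, the angular measure determines the standardisation, and hence the equivalence class.

Consider two equivalent acyclic models. In both, the sections are the integral curves of the range of $Q$, so $t'\circ\psi=\beta(t)$ for a smooth function $\beta$. Since $L'(u_1't')=-u_1'<0$, Definition~\ref{def:equiv} gives $0>L\{u_1\beta(t)\}=-u_1\,{\rm d}\beta/{\rm d}t$. Thus $\beta$ is strictly increasing.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:five}}]
Suppose that $\lambda_1\nabla^2F_1(z)+\lambda_2\nabla^2F_2(z)=0$ with $(\lambda_1,\lambda_2)\ne0$. Subtract from $\lambda_1F_1+\lambda_2F_2$ its affine Taylor polynomial at $z$, compose with $\zeta$, and multiply by $u_1$. The result is a non-trivial combination of $u_1,\dots,u_5$ whose $2$-jet vanishes at $\zeta^{-1}(z)$, contrary to Lemma~\ref{lem:nocancel}(ii). The two Hessians are therefore independent, and their orthogonal complement among symmetric $2\times2$ matrices is a line. This line contains $Q(z)$, which is fixed by its trace. The remaining claims follow from Proposition~\ref{prop:std}.
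\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:phys}}]
The models are equivalent by Theorem~\ref{thm:five}. Comparing second-order terms shows that ${\rm D}\psi\,{\rm D}\psi^\top$ is a multiple of $I$. So $\psi$ is a conformal or anticonformal bijection of $\Omega$, and by Carath\'eodory's theorem it extends to a homeomorphism of $\overline\Omega$.

In either model, $\bu/\|\bu\|$ tends to the $i$-th unit vector at points of $I_i$. At boundary points outside all the closed arcs it tends to a vector with positive entries, by Hopf's lemma. Since $\psi$ preserves $\bu/\|\bu\|$, it maps all but finitely many points of $I_i$ into $I_i$, and so does its inverse. Hence $\psi(\overline{I_i})=\overline{I_i}$ for every $i$. It follows that $\psi$ preserves the cyclic order of the arcs, so it is conformal and fixes their endpoints. A conformal automorphism with three fixed boundary points is the identity.

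We now have $L'\varphi=hL(\varphi/h)$, and so $b'=b-2\nabla\log h$. In case (i), $\rho'=h^{-\alpha}\rho$ gives $h=1$. In case (ii), $\sum_iu_i=\sum_iu_i'=1$ by (T1), and again $h=1$.
\end{proof}

\subsection{Fewer stations}

\begin{lemma}\label{lem:perturb}
Let a feedback model have standardisation $(U,Q,F,\mu)$, and let $W\subset U$ be compact. Suppose that $Q'$ and $F'$ are smooth, agree with $Q$ and $F$ outside $W$, and satisfy \eqref{orth}, with $Q'$ symmetric. If $\sup\|Q'-Q\|$ is small enough, then $(U,Q',F',\mu)$ is the standardisation of a feedback model with the same $\Omega$, $\rho$ and stations, and with influence $\bu'=u_1\,(1,\zeta,F'\circ\zeta)$.
\end{lemma}

\begin{proof}
Define $L'$ by \eqref{std} with $Q'$ in place of $Q$, keeping $u_1$, $\zeta$ and $g$. Its coefficients are smooth, agree with those of $L$ outside a compact subset of $\Omega$, and differ from them by at most a constant times $\sup\|Q'-Q\|$. So $L'$ is elliptic and $L'\varphi_0<0$. The function $\bu'$ solves $L'\bu'=0$ and equals $\bu$ near $\partial\Omega$. By (T1) it is the influence for $L'$.
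\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
(i) Take a smooth $\chi\not\equiv0$ with compact support in $\Omega$. For small $c>0$, the map $\psi(t,x)=(t+c\chi(t,x),x)$ is a diffeomorphism of $\Omega$. Put $\bu'=\bu\circ\psi^{-1}$ and $\rho'=\psi_*\rho$, which leaves the distribution of \eqref{obs} unchanged. By Lemma~\ref{lem:nocancel}(i), the vectors $\bu',\bu'_x,\bu'_t$ form a basis of $\R^3$ at each point. Hence
\[
\bu'_{xx}=A\bu'_t+B\bu'_x+B_0\bu'
\]
for unique smooth functions $A,B,B_0$. Outside the support of $\chi$ they equal $1/a$, $-b/a$ and $-b_0/a$, and for small $c$ we have $A>0$ everywhere. So $\bu'$ is the influence of the acyclic model with $L'=-\partial_t+A^{-1}(\partial_x^2-B\partial_x-B_0)$ and the same stations. In that model the node $\zeta(t,x)\in U$ has upstream distance $t+c\chi(t,x)$. As $\chi_x\not\equiv0$, the sections and the causal orders on $U$ differ, and $Q'\ne Q$.

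(ii) Let $d=4$. The function $F_1$ is not affine, because the $u_i$ are linearly independent. Choose a disc on which $\nabla^2F_1\ne0$. The trace-free part of $\nabla^2F_1$ does not vanish there, since $Q:\nabla^2F_1=0$ and $Q:I=1$. Rotating it by a right angle in the plane of trace-free symmetric matrices, and multiplying by a cut-off function, gives a smooth compactly supported $R\not\equiv0$ with $\tr R=0$ and $R:\nabla^2F_1=0$. For $d=3$, take any smooth compactly supported trace-free symmetric $R\not\equiv0$. Lemma~\ref{lem:perturb}, with $F'=F$ and $Q'=Q+cR$ for small $c>0$, gives a model with the same $\bu$ and $\rho$ and a different standardisation.
\end{proof}

\subsection{Regions of higher dimension}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:higher}}]
The space of $2$-jets at a point has dimension $d_m+1$. Let $\mathcal S$ be the space of solutions of $Lv=0$ that are smooth on $\overline\Omega$.

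\emph{Step 1: solutions with prescribed jets.} Let $\Lambda$ be a distribution of order at most two, supported on a finite set $A\subset\Omega$, that annihilates $\mathcal S$. Let $G$ solve $L^*G=\Lambda$ with zero boundary values. It is smooth on $\overline\Omega\setminus A$. By Green's formula its conormal derivative is orthogonal to all smooth boundary data, and so vanishes. Extending $G$ by zero across $\partial\Omega$ and applying unique continuation shows that $G$ is supported on $A$. Thus $G$ is a finite combination of derivatives of point masses. The elliptic operator $L^*$ raises the order of such a distribution by exactly two, so $G$ has order zero and $\Lambda(\varphi)=\sum_{y\in A}c_yL\varphi(y)$.

It follows that the $2$-jets of $\mathcal S$ at an interior point form a space of dimension $d_m$. It also follows, for distinct interior points $y,y'$, that the maps $v\mapsto(v(y),\nabla v(y))$ and $v\mapsto(v(y),v(y'))$ are onto $\R^{m+1}$ and $\R^2$. They remain onto when $y\in\partial\Omega$ and $y'\in\overline\Omega\setminus\{y\}$. Indeed, the value and the tangential derivatives at $y$ can be prescribed, and non-negative boundary data that vanish only at $y$ give $v(y')>0$ and, by Hopf's lemma, a non-zero normal derivative at $y$.

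\emph{Step 2: genericity.} Let $d\ge d_m$, so that $d\ge2m+2$ because $m\ge3$. Fix a compact set of pairs of distinct points of $\overline\Omega$. By compactness, there is a finite-dimensional space $\mathcal S_0\subset\mathcal S$ on which evaluation is onto $\R^2$ at each pair in a neighbourhood of this set. The map that sends $(y,y',\bs v)$, with $\bs v\in\mathcal S_0^d$, to the $2\times d$ matrix with rows $(\bu+\bs v)(y)$ and $(\bu+\bs v)(y')$ is then a submersion. The matrices of rank below two form a finite union of manifolds of codimension at least $d-1>2m$. Their preimage has dimension below that of $\mathcal S_0^d$, so its projection to $\mathcal S_0^d$ is a null set. The weights for which $\bu/\|\bu\|$ separates all pairs in the compact set are therefore dense, and they clearly form an open set.

The same argument applies to the $(m+1)\times d$ matrix of $1$-jets, where the codimension is $d-m>m$. It shows that $\bu/\|\bu\|$ is an immersion of $\overline\Omega$ for an open dense set of weights. By Step 1, the $2$-jets of the $u_i$ at any fixed interior point have rank $d_m$ for an open dense set of weights. Intersect these sets over a countable exhaustion of the pairs and a countable dense set of points. Baire's theorem gives the first claim of (i), since an injective immersion of a compact manifold is an embedding.

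\emph{Step 3: identification.} In a regular model, the support of $H_{\bX}$ is the image of $\overline\Omega$ under the embedding $\bu/\|\bu\|$. Two regular models with the same angular measure thus satisfy $\bu'\circ\psi=h\bu$ for a diffeomorphism $\psi$ and a smooth $h>0$, and then $\rho'=\psi_*(h^{-\alpha}\rho)$. The operators $L$ and $\varphi\mapsto[L'\{(h\varphi)\circ\psi^{-1}\}]\circ\psi$ both annihilate $\bu$, so they are proportional wherever the $2$-jets have rank $d_m$. The factor is the ratio of the traces of their second-order coefficients, which is smooth and positive. By continuity they are proportional everywhere.

\emph{Step 4: proof of (ii).} On the non-empty open set where the rank of the $2$-jets of the $u_i$ is maximal, their annihilator is a smooth vector bundle of rank at least $d_m+1-d\ge2$. Take a smooth compactly supported section $R$ that at some point is not a multiple of $L$. For small $c>0$, the operator $L+cR$ is elliptic and stable, and it annihilates $\bu$.
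\end{proof}

\section{Proofs for Section~\ref{sec:stat}}\label{app:stat}

Below, $C$ denotes a constant that depends only on the fixed quantities and may change from line to line.

\subsection{Causal effects in a finite network}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
As in Korovkin's approximation theorem, we control a positive operator through a few test functions. By \eqref{meanvalue}, the $\bar c_{kj}$ are the probabilities of moving from $j$ to $k$ in a Markov chain $(y_l)$. Start it at $j$ and stop it at its exit time $T$ from $D$. The restriction of $(\bar c_{kj})$ to $D$ is similar to a principal submatrix of $(c_{kj})$, so $T<\infty$ almost surely, and $y_T$ has distribution $\pi_D(j,\cdot)$. By \eqref{meanvalue} again, $\zeta(y_l)$ and $w(y_l)$ are bounded martingales.

Fix $r>0$ and put $T_0=0$. Let $T_{i+1}$ be the first time after $T_i$ at which $\zeta(y_l)$ is at distance at least $r$ from $z_i=\zeta(y_{T_i})$, or $T$ if this comes first. The increments $\Delta_i=z_{i+1}-z_i$ are orthogonal martingale differences, and $\|\Delta_i\|\ge r$ whenever $T_{i+1}<T$. Hence
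\[
\|\Delta_i\|\le r+\eps,\qquad \sum_i\E\|\Delta_i\|^2\le({\rm diam}\,W)^2,\qquad \E\,\#\{i:T_i<T\}\le1+({\rm diam}\,W)^2/r^2 .
\]
By (A1) we can write $\nabla^2\varphi(z_i)=\theta I+\lambda_1\nabla^2F_1(z_i)+\lambda_2\nabla^2F_2(z_i)$, with $\|\lambda\|\le C\|\varphi\|_{C^3}$ and, by \eqref{orth}, $\theta=(Q:\nabla^2\varphi)(z_i)$. Taylor's formula for $\varphi-\lambda\cdot F$ gives
\[
\varphi(z_{i+1})-\varphi(z_i)=q\cdot\Delta_i+\lambda\cdot\{F(z_{i+1})-F(z_i)\}+\tfrac12\theta\|\Delta_i\|^2+O\big(\|\varphi\|_{C^3}\|\Delta_i\|^3\big),
\]
where $q$, $\lambda$ and $\theta$ depend only on $z_i$. Condition on the path up to time $T_i<T$. The first term has mean zero. The second has mean at most $2\eta\|\lambda\|$ in absolute value, by (A2) and the martingale property of $w$. Summing over $i$, we find
\[
|\E\,\varphi(\zeta(y_T))-\varphi(\zeta(j))|\le C\sup_W|Q:\nabla^2\varphi|+C\|\varphi\|_{C^3}(r+\eps+\eta+\eta/r^2).
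\]
Take $r=\eta^{1/3}$, or let $r\to0$ if $\eta=0$.
\end{proof}

\subsection{The rate of Algorithm~\ref{alg}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}(i)}]
By \eqref{tuning}, $\delta^2\tau^{-\alpha}=p$ and $\tau\ge\delta^{-3}$. Put $v=Mp^{-1/\gamma}=M\tau\delta^s$, with a constant $M$ to be chosen, so that $v\to\infty$ and $v/\tau=o(\delta)$. Let $S=\sum_l\xi_l$. It is stochastically smaller than the corresponding sum when $\rho$ has mass $K$. As $\alpha\ge1$, we have $\E S^{3/4}\le C$, and so $\PP(S>v)\to0$ uniformly. For large $n$, every cell $B$ used by the algorithm lies in $W$, at a distance from $\partial W$ that is bounded below. We say that an observation \emph{falls in} $B$ if $Y_1>\tau$ and $\hat z\in B$.

\emph{Step 1: one dominant shock.} Suppose that $\|\bE\|\le v$. For a shock $(y,\xi)$, put $R=S-\xi$, so that $\bY=\xi\bu(y)+\bs e$ with $\|\bs e\|\le KR+v$. If the observation falls in $B$ and $R\le\tau/(4K)$, then $\xi u_1(y)=Y_1-e_1\ge\tau/2$ and
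\begin{equation}\label{locate}
\|\zeta(y)-\hat z\|=\frac{\|e_1\hat z-(e_2,e_3)\|}{Y_1-e_1}\le C\,\frac{R+v}{\tau}.
\end{equation}
Call an observation falling in $B$ \emph{good} if $\|\bE\|\le v$ and some shock has $R\le v$, and \emph{bad} otherwise. For a good observation, \eqref{locate} gives $\zeta(y)\in W$, and $\hat w-w(y)=\{(e_4,e_5)-e_1w(y)\}/Y_1$ has norm at most $Cv/\tau$. With (A1), (A2) and $\eta\le\delta^s$, this gives
\begin{equation}\label{good}
\|\hat w-F(\hat z)\|\le C(1+M)\delta^s .
\end{equation}

\emph{Step 2: good observations.} Suppose that a shock with $\xi>2K\tau$ and $R\le v$ has $\zeta(y)$ in the central square of $B$ of side $\delta/3$, and that $\|\bE\|\le v$. Then $Y_1\ge2\tau-v>\tau$, and $\hat z-\zeta(y)=\{(e_2,e_3)-e_1\zeta(y)\}/Y_1=o(\delta)$. So the observation falls in $B$ and is good. There is at most one such shock, and by (T5) and (A3) there is one with probability at least
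\[
\frac{\delta^2}{9K}\,\nu(2K\tau,\infty)\,\PP(S\le v)\ge c_1p
\]
for large $n$, where $c_1>0$ does not depend on $M$. Choose $M$ so that $\PP(\|\bE\|>v)\le KM^{-\gamma}p\le c_1p/8$. A good observation in $B$ then has probability at least $7c_1p/8$.

\emph{Step 3: bad observations.} Consider a bad observation in $B$ with $\|\bE\|\le v$. Then $S\ge\tau/(2K)$. Put $x=\tau/\{4K(\alpha+2)\}$ and $\theta=(\log x)/(2x)$, and let $S_x$ be the sum of the shocks of size at most $x$. For $\xi\le x$, convexity gives $e^{\theta\xi}-1\le\xi x^{-1/2}$. Also $\int_{(0,x]}\xi\,\nu({\rm d}\xi)\le Cx^{1/2}$, because $\alpha\ge1$. Hence $\E e^{\theta S_x}\le C$, and
\[
\PP\{S_x\ge\tau/(2K)\}\le Cx^{-\alpha-2}=o(p).
\]
Outside this event there is a shock with $\xi>x$, and it has $R>v$ because the observation is bad. By \eqref{locate}, either $R>\tau/(4K)$ or $\zeta(y)$ lies within $CR/\tau$ of $B$. For given $R$, the nodes $y$ allowed by this alternative have $\rho$-mass at most $C\min\{1,(\delta+R/\tau)^2\}$, by (A3). By (T5), such a shock exists with probability at most
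\[
C\tau^{-\alpha}\,\E\big[\bs 1\{S>v\}\min\{1,(\delta+S/\tau)^2\}\big]
\le C\tau^{-\alpha}\big\{\delta^2\,\PP(S>v)+\tau^{-3/4}\,\E S^{3/4}\big\}=o(p),
\]
since $\tau^{-3/4}\le\delta^{9/4}$. Adding $\PP(\|\bE\|>v)$, a bad observation in $B$ has probability at most $c_1p/4$ for large $n$.

\emph{Step 4: the polynomial fit.} There are at most $C\delta^{-2}\le Cn$ cells, and $np=(\log n)^2$. By Chernoff's bound, with probability tending to one the good observations form a strict majority in every cell. We work on this event.

Fix $z\in W_0$, and let $P$ be the Taylor polynomial of $F$ at $z$ of degree $s-1$. By \eqref{good}, all good observations in the block have $\|\hat w-P(\hat z)\|\le C\delta^s$. All the medians for $P$, and hence those for $\hat P$, are therefore at most $C\delta^s$. In each cell at least half of the observations have a residual for $\hat P$ no larger than the median, and one of these is good. So each cell of the block contains a point at which $\|\hat P-P\|\le C\delta^s$.

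Let $A$ be the maximum modulus over the block of a component of $\hat P-P$. The block has side $8s^2\delta$, so Markov's inequality for polynomials bounds each first partial derivative of that component by $2s^2A/(8s^2\delta)=A/(4\delta)$. Thus $A\le C\delta^s+A/2$, and $A\le2C\delta^s$. Applying Markov's inequality twice gives $\|\nabla^2\hat P(z)-\nabla^2F(z)\|\le C\delta^{s-2}$. By (A1), the system defining $\hat Q(z)$ is invertible for large $n$, and $\|\hat Q(z)-Q(z)\|\le C\delta^{s-2}=Cp^\kappa$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}(ii)}]
Fix a feedback model with $W\subset U$. In this proof, constants depend on that model but not on $K$. Define $\delta$ and $\tau$ by \eqref{tuning}, but with $p=c_0/n$ for a small $c_0>0$. Let $\chi$ be smooth, supported in the unit disc, and equal to $\|z\|^2/2$ near the origin. Put
\[
F_1'(z)=F_1(z)+\delta^s\chi\{(z-z_0)/\delta\},\qquad F_2'=F_2,
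\]
and let $Q'$ solve \eqref{orth} for $F'$. For large $n$, the difference $Q'-Q$ is smooth, supported in the disc $B$ of radius $\delta$ about $z_0$, and of order $\delta^{s-2}$. Lemma~\ref{lem:perturb} gives a second feedback model, whose influence differs from $\bu$ only on $\zeta^{-1}(B)$ and by at most $C\delta^s$. Both models satisfy Assumptions A with $\eps=\eta=0$ once $K$ exceeds a constant. At $z_0$ we have $\nabla^2F_1'=\nabla^2F_1+\delta^{s-2}I$, so \eqref{orth} gives $(Q'-Q):\nabla^2F_1=-\delta^{s-2}$. Hence
\begin{equation}\label{sep}
\|Q'(z_0)-Q(z_0)\|\ge\delta^{s-2}/C=(c_0/n)^\kappa/C .
\end{equation}

Construct $\bX$ and $\bX'$ from the same shocks, and let $S_B$ be the total size of the shocks in $\zeta^{-1}(B)$. This set has $\rho$-mass at most $C\delta^2$. The sum of $N=\lfloor\delta^{-2}\rfloor$ independent copies of $S_B$ therefore exceeds $r$ with probability at most $Cr^{-\alpha}$, by (T6). Since $1-\{1-\PP(S_B>r)\}^N$ is no larger than this probability,
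\[
\PP(S_B>r)\le C\delta^2r^{-\alpha}\qquad\text{for all $r$ above a constant}.
\]
Take $\bE=0$ in the first model and $\bE'=(\bX-\bX')\bs 1\{S_B\le\tau\}$ in the second. Then $\|\bE'\|\le C\delta^sS_B$ and $\|\bE'\|\le C\delta^s\tau=Cp^{-1/\gamma}$. For $1\le r\le Cp^{-1/\gamma}$,
\[
\PP(\|\bE'\|>r)\le C\delta^{2+s\alpha}r^{-\alpha}=Cp^{1-\alpha/\gamma}r^{-\alpha}\le Cr^{-\gamma},
\]
so \eqref{noise} holds for large $K$.

The two observations $\bY=\bX$ and $\bY'=\bX'+\bE'$ coincide unless $S_B>\tau$, which has probability at most $C\delta^2\tau^{-\alpha}=Cc_0/n$. For small $c_0$, the distributions of the two samples of size $n$ are therefore within total variation distance $1/2$. Under at least one of them, any estimator errs by at least half of the distance in \eqref{sep} with probability at least $1/4$.
\end{proof}

\end{document}
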